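# Costly Experimentation, Data Truncation, and the Moreau Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender privately runs costly experiments about a finite state and discloses an initial segment of the results. His payoff is a continuous function of the receiver's belief. His cost is uniformly posterior separable and diverges as any state is ruled out. The receiver's inference depends only on the face value of the disclosed data. We show that in every equilibrium she recovers the sender's final posterior exactly. If her inference rule is continuous and supports an equilibrium at every prior, then she applies a proximal map to the evidence, and the sender earns the Moreau envelope of his value function. This is at most his payoff from no information. Unless his value function is constant, no such rule exists when experiments are cheap. For two states and a strictly increasing value function, we characterize all equilibrium outcomes with monotone inference, including those of Wald's sampling model.

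## 1 Introduction

A researcher who must report data in the order in which they arrived can still decide, after seeing all of them, where the report ends. A drug company can close its published follow-up at the most flattering date, and a fund can do the same with its track record. We ask how a rational audience should discount such a report, how much data will be gathered, and who pays for it.

Lou (2023) studies this *right truncation* when experiments are free and can be conclusive. His game reduces to a single, fully disclosed experiment, and the sender's best payoff is a constrained concavification. We consider data that are costly and never conclusive, as in ordinary statistical sampling. The sender then has a dynamic problem: he pays for the whole path of his beliefs and is rewarded for its best point.

Throughout, the state space is finite and the sender's payoff is a continuous function $v$ of the receiver's belief. Costs are uniformly posterior separable, with Bregman divergence $D$, and diverge at the boundary of the simplex. The receiver's inference depends only on the *face value* of a report, meaning the posterior computed from the disclosed data alone. There are three main results.

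**(A)** In every equilibrium the receiver infers the sender's final posterior exactly, however much he conceals (Theorem 1).

**(B)** Suppose her rule is continuous and supports an equilibrium at every prior. Then she answers an equilibrium report of face value $x$ with the belief that minimizes $v(g)+D(x,g)$. At prior $x_0$ the sender earns
$$\min_g\{v(g)+D(x_0,g)\}\le v(x_0).$$
We give a necessary and sufficient condition for such a rule to exist, and prove that the outcome is unique under a smooth version of that condition (Theorem 2). For nonconstant $v$ the condition fails when data are cheap. Any rule that works at all priors must then have a discontinuity, even if preferences are smooth.

**(C)** With two states and strictly increasing $v$, a zero-profit condition characterizes all outcomes of equilibria with monotone inference (Theorem 3). Suppose also that $v$ has a continuous positive derivative, and let the cost of Wald sampling vanish. In every informative equilibrium with strictly increasing inference, the receiver learns the state in the limit while the sender's net payoff falls to $\min v$. Pass/fail rules avoid this waste (Theorem 4).

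**Related Literature.** With public experiments the sender's value is a concave envelope (Kamenica and Gentzkow 2011; Gentzkow and Kamenica 2014). Brocas and Carrillo (2007) and Henry and Ottaviani (2019) study public sequential sampling. Section 6 treats private sampling with a cutoff chosen in hindsight.

Henry (2009) shows that anticipated concealment can induce extra research when its amount is chosen in advance. Felgenhauer and Schulte (2014), Felgenhauer and Loerke (2017), and Herresthal (2022) study private sequential testing with selective disclosure. In Arieli and Stewart (2025) and Dai, Fudenberg, and Pei (2026), the receiver is unsure how many experiments are feasible. Jiang (2019) studies truncation of an exogenous sequence of signals. Gentzkow and Kamenica (2017), DeMarzo, Kremer, and Skrzypacz (2019), and Whitmeyer and Zhang (2022) study disclosure after a single experiment, and the first of these has a full-revelation result. Our sender spends resources to mislead an audience that is not misled, as in Stein (1989). We are not aware of an earlier form of the characterizations in (B) and (C).

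For a fixed increasing reward in one dimension, the sender's problem is the classical one of stopping a maximum process (Dubins and Schwarz 1988; Peskir 1998). Obłój (2007) connects it to the embedding of Azéma and Yor (1979). It appears in economics in Urgun and Yariv (2025) and in Howes, Urgun, and Whitmeyer (2026), who make the reward endogenous through a tournament and use the same exponential clock as we do. Here the dimension is arbitrary and the reward comes from Bayes' rule. Our index is in the spirit of Weitzman (1979), and Lemma 2 belongs to the concave-function approach to martingale inequalities (Beiglböck and Nutz 2014). The envelope and the proximal map are due to Moreau (1965); for their Bregman versions see Bauschke, Combettes, and Noll (2006).

## 2 A Motivating Example

A firm's product is good with probability $3/4$, and the market pays the probability it assigns to that event. The firm can watch a Brownian motion with unit variance, whose drift is $1$ if the product is good and $0$ otherwise. Watching costs $k/2$ per unit of time. Let $k=1/4$.

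If sampling is public, the price is a martingale. The firm does not sample and earns $3/4$.

Now let sampling be private, and let the firm disclose any initial segment. If the market took reports at face value, the firm would sample and cut the report where its posterior peaked. So the market must discount. By Theorem 2, exactly one continuous pricing rule supports an equilibrium at every prior. It pays $g$ for a report with face value
$$x=g+\frac{g^2(1-g)^2}{k}.$$
Silence has face value $3/4$ and fetches only $1/2$. To be paid $3/4$, the firm must show data with face value $57/64$.

The firm samples until its posterior falls to the price that its best segment commands. It conceals unfavorable data with probability one, yet the price equals its true final posterior. Its net payoff is $\frac12+\frac18\log3\approx0.64$.

Lowering $k$ makes the firm worse off. Below $k=1/(3\sqrt3)$ the displayed relation cannot be inverted, and any rule that works at all priors must jump. As $k\to0$, the firm's payoff tends to zero in every informative equilibrium with strictly increasing prices. With free conclusive tests, as in Lou (2023), it would be $3/4$.

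## 3 The Model

The players are Sender (he) and Receiver (she). The state lies in a finite set $\Omega$ with $d+1\ge2$ elements. Let $\Delta$ be the set of beliefs, and let $\Delta^\circ$ be the full-support beliefs, viewed as an open subset of $\mathbb R^d$. The common prior is $x_0\in\Delta^\circ$. Sender cares only about Receiver's action, which is determined by her belief. His resulting utility is a continuous function $v:\Delta\to\mathbb R$.

**Experiments and Truncation.** A *plan* has two parts. The first is a càdlàg martingale of posteriors $(X_t)_{t\in[0,1]}$ in $\Delta^\circ$ with $X_0=x_0$. Sender chooses it together with its filtration, which satisfies the usual conditions. The second is a cutoff $\rho\in[0,1]$, which may depend on everything he knows at time $1$. Write
$$Y=X_1,\qquad R=X_\rho$$
for his final posterior and the face value of his report. Plans include randomization and finite sequences of history-dependent experiments. Time only records the order of the data, so we rescale it freely.

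**Costs.** Fix a three times continuously differentiable $C:\Delta^\circ\to[0,\infty)$ with positive definite Hessian, and assume that $C\to\infty$ at the boundary. Let
$$D(x,g)=C(x)-C(g)-\nabla C(g)\cdot(x-g).$$
A plan costs $\mathbb E\,C(Y)-C(x_0)=\mathbb E\,D(Y,x_0)$, which we require to be finite.

The leading case is $C=kL$, where $k>0$ and
$$L(x)=\sum_{\omega,\omega'}x_\omega\log(x_\omega/x_{\omega'}).$$
With two states, $L''(x)=x^{-2}(1-x)^{-2}$, and $kL$ gives the expected sampling cost of Section 2 (Morris and Strack 2019).

Let $C^*$ be the convex conjugate of $C$. The map $\nabla C:\Delta^\circ\to\mathbb R^d$ is a diffeomorphism with inverse $\nabla C^*$, and
$$D(x,g)=C(x)+C^*(p)-p\cdot x,\qquad p=\nabla C(g).\tag{1}$$
Moreover, $D$ is *coercive*: it tends to infinity when one argument approaches the boundary and the other stays in a compact subset of $\Delta^\circ$.

**Strategies and Equilibrium.** A *rule* is a Borel map $\beta:\Delta^\circ\to\Delta$ from face values to Receiver's beliefs. Its *reward* is $w=v\circ\beta$. A rule and a plan form an *equilibrium* at $x_0$ if

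- (a) the plan maximizes $\mathbb E[w(R)-D(Y,x_0)]$, and
- (b) $\beta(R)=\mathbb E[Y\mid R]$ almost surely.

No report excludes a state, so the evidence does not constrain off-path beliefs. The substantive restriction is that reports with the same likelihood ratios are treated alike.

## 4 Equilibrium Analysis

We first solve Sender's problem against an arbitrary rule, and then impose Bayes' rule.

For a nonempty, relatively closed $G\subset\Delta^\circ$ and a bounded continuous $\psi:G\to\mathbb R$, define the *Moreau envelope* and the *proximal correspondence* by
$$V_\psi(x)=\min_{g\in G}\{\psi(g)+D(x,g)\},\qquad P_\psi(x)=\operatorname*{arg\,min}_{g\in G}\{\psi(g)+D(x,g)\}.$$
By coercivity, $P_\psi$ is nonempty, compact-valued, and upper hemicontinuous. By (1), $V_\psi-C$ is a minimum of affine functions. It is therefore concave, continuous, and bounded above.

**Lemma 1.** *Let $U:\Delta^\circ\to\mathbb R$ be bounded, with $U-C$ concave. Define its index by $\phi(g)=\max_x\{U(x)-D(x,g)\}$.*

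*(i) The index is bounded and continuous, and $U=V_\phi$. We have $g\in P_\phi(x)$ if and only if $\nabla C(g)\in\partial(C-U)(x)$. Every $g\in\Delta^\circ$ lies in some $P_\phi(x)$.*

*(ii) The index has a unique maximizer $\gamma(x)$ on $P_\phi(x)$, and $\gamma$ is Borel.*

*(iii) For any bounded Borel reward $w$, Sender's value $U(x)$ at prior $x$ satisfies the hypotheses, and $w\le\phi\circ\gamma$.*

*Proof.* (i) The maximum is attained by coercivity, and $U(g)\le\phi(g)\le\sup U$. By (1),
$$\phi(g)+C^*(p)=\max_x\{p\cdot x-(C-U)(x)\}.\tag{2}$$
The right side is finite and convex in $p$, hence continuous. Also $\phi(g)+D(x,g)\ge U(x)$, with equality exactly when $p\in\partial(C-U)(x)$. Every $x$ has such a $p$, and every $p$ has such an $x$.

(ii) On the compact convex set $\partial(C-U)(x)$, the index equals $U(x)-C(x)-C^*(p)+p\cdot x$. This is strictly concave in $p$. For compact $K$, we have $\gamma(x)\in K$ exactly when the upper semicontinuous functions $\max_{P_\phi(x)\cap K}\phi$ and $\max_{P_\phi(x)}\phi$ agree. So $\gamma$ is Borel.

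(iii) The value lies between $\inf w$ and $\sup w$. The function $U-C=\sup\mathbb E[w(R)-C(Y)]$ is concave, because Sender can split the prior in two and follow any plan from each outcome.

Fix $x$. Let $\tilde U$ and $\tilde\phi$ be the value and the index for the reward $\max\{w(\cdot),w(x)\}$. Then $\tilde\phi\ge\max\{\phi,w(x)\}$. The empty report is always available, so $\tilde U(x)=U(x)$. For $g\in P_{\tilde\phi}(x)$,
$$U(x)=\tilde\phi(g)+D(x,g)\ge\phi(g)+D(x,g)\ge U(x).$$
Hence $g\in P_\phi(x)$ and $\phi(g)=\tilde\phi(g)\ge w(x)$. ∎

The next lemma bounds the value of hindsight. Its equality case determines where Sender must end up.

**Lemma 2.** *Take a plan, allowing $X_0$ to be random, and a random belief $Z\in P_\psi(R)$. Let $M=\sup\{\psi(g):g\in P_\psi(X_t),\ t\in[0,1]\}$. Then*
$$\mathbb E[\psi(Z)-C(Y)]\le\mathbb E[(V_\psi-C)(X_0)].$$
*If equality holds, then $\psi(Z)=M$ and $Y=Z$ almost surely.*

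*Proof.* Let $K_0=G$, and let $K_1,\dots,K_n$ be nonempty closed subsets of $G$. Put $h_i=V_{\psi|K_i}-C$, so that $h_i\ge h_0$. The closed set $A_i=\{h_i=h_0\}$ consists of the $x$ for which $P_\psi(x)$ meets $K_i$. Let $J$ be the largest $i$ such that $X$ visits $A_i$. We claim that
$$\mathbb E\,h_J(Y)\le\mathbb E\,h_0(X_0).\tag{3}$$

Let $T_i$ be the entry time of $A_i$, infinite if there is none, and let $S_i=\min\{1,T_{i+1},\dots,T_n\}$. Let $E_i$ be the event that $T_i$ is finite and strictly precedes $T_{i+1},\dots,T_n$. This event is known at time $T_i$. Optional sampling and Jensen's inequality give
$$\mathbb E\big[\mathbf 1_{E_i}\big(h_i(X_{S_i})-h_i(X_{T_i})\big)\big]\le0.$$
The terms are integrable, since $|h_i|\le C+\text{const}$ and $C(X)$ is a submartingale.

On each path, the intervals $[T_i,S_i]$ for which $E_i$ occurs are consecutive and cover $[0,1]$. The last has index $J$. Because $h_i(X_{T_i})=h_0(X_{T_i})$ and $h_i\ge h_0$, the increments sum to at least $h_J(Y)-h_0(X_0)$. This proves (3).

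Now fix $\varepsilon>0$ and a closed ball $B\subset\Delta^\circ$. Put
$$z_j=\inf\psi+j\varepsilon,\qquad K_{2j}=\{\psi\ge z_j\},\qquad K_{2j+1}=K_{2j}\cap B,$$
omitting empty sets. If $J\in\{2j,2j+1\}$, then $z_j\le M\le z_{j+1}$, and so $h_J(Y)\ge M-\varepsilon-C(Y)$. If in addition $Z\in B$ and $\psi(Z)=M$, then $Z\in K_{2j+1}$. In that case $J=2j+1$, and the bound improves by $\min_{g\in B}D(Y,g)$. Letting $\varepsilon\to0$ in (3) gives
$$\mathbb E\Big[M+\mathbf 1_{\{Z\in B,\ \psi(Z)=M\}}\min_{g\in B}D(Y,g)-C(Y)\Big]\le\mathbb E\,h_0(X_0).$$
Since $\psi(Z)\le M$, the inequality of the lemma follows. Equality forces $\psi(Z)=M$, and it forces $Y\in B$ on the event $\{Z\in B\}$. Letting $B$ range over a countable base yields $Y=Z$. ∎

**Theorem 1.** *In every equilibrium, $\beta(R)=Y$ almost surely. If $G$ is the support of $Y$ in $\Delta^\circ$, then almost surely*
$$\beta(R)\in\operatorname*{arg\,min}_{g\in G}\{v(g)+D(R,g)\}.$$

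*Proof.* Let $U,\phi,\gamma$ be given by Lemma 1(iii). For any optimal plan, Lemma 2 gives
$$U(x_0)=\mathbb E[w(R)-D(Y,x_0)]\le\mathbb E[\phi(\gamma(R))-D(Y,x_0)]\le U(x_0).$$
By its equality case, every optimal plan satisfies
$$Y=\gamma(R),\qquad w(R)=\phi(Y)\ge\phi(\gamma(x_0))\quad\text{almost surely.}\tag{4}$$
Thus $Y$ is a function of $R$, and condition (b) gives $\beta(R)=Y$. It follows that $v(Y)=\phi(Y)$, so $v=\phi$ on $G$ by continuity. The last claim now follows from $Y\in P_\phi(R)$. ∎

Receiver therefore learns nothing about the state from features of a report other than its face value. Her beliefs remain Bayesian if she sees the entire disclosed record.

We will construct equilibria from one family of plans. Call $(x_t,g_t)_{t\ge0}$ a *ladder* if both paths lie in $\Delta^\circ$, the path $g$ is Borel, the path $x$ is locally absolutely continuous, and
$$\dot x_t=x_t-g_t\quad\text{for almost every }t.$$
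At rung $t$, Sender holds a report of face value $x_t$ and quits if his posterior falls back to $g_t$. From now on, $\theta$ denotes an exponential random variable with mean one.

**Lemma 3.** *If a ladder has $\mathbb E\,C(g_\theta)<\infty$, then some plan has $(R,Y)=(x_\theta,g_\theta)$. If a ladder has $g_t\in P_\psi(x_t)$ for almost every $t$, then $\mathbb E\,C(g_\theta)<\infty$ and*
$$(V_\psi-C)(x_t)=\int_t^\infty e^{t-s}(\psi-C)(g_s)\,ds\quad\text{for all }t.$$

*Proof.* Let $W$ be a standard Brownian motion with running maximum $S$. We use two known facts. If $f$ is bounded and Borel, then $\int_0^Sf-(S-W)f(S)$ is a continuous local martingale (Azéma and Yor 1979; Revuz and Yor 1999, §VI.4). When $S-W$ first equals $1$, the value of $S$ is exponential with mean one (Lehoczky 1977).

Stop the process $X=x_S-(S-W)(x_S-g_S)$ at that time. It stays on the segment from $x_S$ to $g_S$, so it is a martingale in $\Delta^\circ$. Cutting the report at the last time when $W=S$ gives the required plan.

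For the second claim, put $h=V_\psi-C$. For almost every $t$, the vector $-\nabla C(g_t)$ is a supergradient of $h$ at $x_t$. Hence, almost everywhere,
$$\tfrac{d}{dt}h(x_t)=-\nabla C(g_t)\cdot(x_t-g_t)=h(x_t)-(\psi-C)(g_t).$$
Since $h$ is locally Lipschitz, we may integrate:
$$h(x_0)=\int_0^te^{-s}(\psi-C)(g_s)\,ds+e^{-t}h(x_t).\tag{5}$$
As $h$ is bounded above, the cost is finite and $\mathbb E[(\psi-C)(g_\theta)]\ge h(x_0)$. Lemma 2 gives the reverse inequality. The same argument applies to the ladder started at time $t$. ∎

Equation (5) holds on any interval on which the paths are defined. When $\psi=v$ on all of $\Delta^\circ$, the envelope is bounded, so (5) gives $C(x_t)=O(e^t)$. In that case $x_t$ cannot reach the boundary in finite time.

## 5 The Belief-Based Approach

Theorem 1 determines Receiver's inference once we know which beliefs occur. We now identify a class of rules for which the inference depends on primitives alone.

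**Definition.** A rule is *Markov perfect* if it is part of an equilibrium at every prior in $\Delta^\circ$.

The prior is the face value of the empty report. A Markov perfect rule thus remains an equilibrium after any initial batch of data has become public, and it treats those data like the data disclosed later.

Write $V_v$ and $P_v$ for the envelope and the proximal correspondence of $v$ on all of $\Delta^\circ$. Define
$$H(p)=C^*(p)+v(\nabla C^*(p)),\qquad p\in\mathbb R^d.$$

**Theorem 2.** *The following are equivalent:*

- *(a) some Markov perfect rule has a continuous reward;*
- *(b) $H$ is strictly convex;*
- *(c) $P_v(x)$ is a single point $\pi(x)$ for every $x\in\Delta^\circ$.*

*When these conditions hold, so do the following.*

*(I) The proximal map $\pi$ is a continuous Markov perfect rule.*

*(II) In every equilibrium whose rule is Markov perfect with a continuous reward, Receiver's belief is $\pi(R)$ almost surely, and Sender's payoff is*
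$$V_v(x_0)=\min_{g\in\Delta^\circ}\{v(g)+D(x_0,g)\}.$$

*(III) Suppose also that $v$ is twice continuously differentiable on $\Delta^\circ$ and that $H$ has a positive definite Hessian. Then $\pi$ is the only continuous Markov perfect rule. In every equilibrium in (II), $(R,Y)$ has the law of $(x_\theta,\pi(x_\theta))$, where $\dot x_t=x_t-\pi(x_t)$.*

The proof is in the Appendix. Its idea is as follows. Rewards are bounded and costs are not, so by Lemma 1 every belief is a candidate quitting point for some face value. When the reward is continuous, Sender starting from that face value risks quitting at once. Bayes' rule then forces his index to equal $v$ there. Thus $\phi=v$ everywhere.

For differentiable $v$, the first-order condition gives Receiver's correction for truncation. She believes $g$ when shown
$$x=g+\nabla^2C(g)^{-1}\nabla v(g).\tag{6}$$
The discount is Sender's marginal stake divided by the curvature of his cost.

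**Corollary 1.** *Let $v$ be nonconstant, and let $C=kC_1$ for a fixed cost function $C_1$.*

*(i) There is $k^*\in(0,\infty]$ such that a Markov perfect rule with continuous reward exists for $k>k^*$ and does not exist for $k<k^*$.*

*(ii) If $C_1=L$ and $v$ is twice continuously differentiable on $\Delta$, then $k^*<\infty$, and Theorem 2(III) applies for all $k>k^*$.*

*(iii) For $k>k^*$, Sender's payoff under such a rule is at most $v(x_0)$ and is nondecreasing in $k$. Both statements are strict if $v$ has a nonzero gradient at $x_0$.*

Markov perfect rules still exist below $k^*$. The next result is a costly counterpart of Lou's equilibria.

**Proposition 1.** *For every $v$ and $C$ there is a Markov perfect rule that supports, at each prior, an equilibrium with a single, fully disclosed experiment.*

When data are cheap, therefore, Markov perfection requires a sharp evidentiary standard. Somewhere, an arbitrarily small change in the evidence must change Sender's reward by a discrete amount.

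## 6 The Binary-State Case

Let there be two states, identify beliefs with points of $[0,1]$, and let $v$ be strictly increasing. We now fix the prior and drop both continuity of the rule and Markov perfection. An equilibrium is *monotone* if $\beta$ is nondecreasing. Its *outcome* is the law of Receiver's belief, which by Theorem 1 is the law of $Y$.

By *Wald's model* we mean the game in which $C=kL$ and Sender can only sample the Brownian signal of Section 2, up to a stopping time with finite mean.

**Theorem 3.** *Let $F$ be a distribution on $(0,1)$, and let $G$ be its support in $(0,1)$. Then $F$ is the outcome of a monotone equilibrium if and only if it has mean $x_0$, satisfies $\int C\,dF<\infty$, and satisfies*
$$\int_{[g,1)}\big[v(y)-v(g)-D(y,g)\big]\,dF(y)=0\quad\text{for every }g\in G.\tag{7}$$
*In that case $G$ has a least element $g_0$, the rule $\beta=\max P_{v|G}$ supports $F$, and Sender earns*
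$$V_{v|G}(x_0)=v(g_0)+D(x_0,g_0).$$
*The same statements hold in Wald's model.*

Condition (7) takes the place of Lou's additional-learning-proofness. At each belief where Sender quits, the expected gain from pursuing the higher equilibrium beliefs exactly equals its cost.

We use this characterization to describe cheap data. Call an equilibrium *informative* if $Y$ is not constant.

**Theorem 4.** *Let $C=kL$, and let $v$ be continuously differentiable on $[0,1]$ with $v'>0$. The following hold both with unrestricted plans and in Wald's model.*

*(I) For every $k$ there is an informative equilibrium with a strictly increasing rule. Along any family of such equilibria with $k\to0$, Sender's payoff is*
$$v(0)+(2+o(1))\sqrt{k\,x_0\,v'(0)}.$$
*The outcome converges weakly to full information, and his expected cost converges to $x_0(v(1)-v(0))$.*

*(II) As $k\to0$, the supremum of Sender's monotone equilibrium payoffs converges to*
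$$v(0)+x_0\max_{y\in[x_0,1]}\frac{v(y)-v(0)}{y}.$$
*For each $y\in(x_0,1)$ and all small $k$, there are monotone equilibria with two-valued rules whose beliefs converge to $0$ and $y$ and whose costs vanish.*

With free conclusive experiments, Lou's characterization gives Sender his full-information payoff. Part (I) shows that this need not be the limit of small sampling costs. In informative equilibria where better evidence is always rewarded, the expected sample size grows like $1/k$ and consumes all of his surplus above $v(0)$. By part (II), a pass/fail standard can give Receiver almost the same information at almost no cost.

## 7 Conclusion

When evidence is costly and never conclusive, and inference depends on face value, right truncation does not hide Sender's posterior from Receiver. Under continuous Markov perfect inference, her correction is a proximal map and his payoff is a Moreau envelope. Cheaper data weakly lower that payoff and, unless $v$ is constant, eventually make such inference impossible.

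We have not characterized all discontinuous equilibria with more than two states. Nor do the results cover costs, such as entropy reduction, under which conclusive evidence is affordable.

## Appendix

### A.1 Proof of Theorem 2

**(b) implies (c).** By (1), $v(g)+D(x,g)=C(x)+H(p)-p\cdot x$. This has at most one minimizer.

**(c) implies (a) and (I).** The map $\pi$ is continuous. By Peano's theorem and the remark after Lemma 3, the equation $\dot x=x-\pi(x)$ has a solution on $[0,\infty)$ from any prior. By Lemma 3, the corresponding plan has $Y=\pi(R)$ and earns $V_v(x_0)$ against $\pi$. By Lemma 2, no plan earns more.

**(a) implies (b) and (II).** Let $\beta$ be Markov perfect with continuous reward $w$. Let $U,\phi,\gamma$ be given by Lemma 1(iii), and write $P=P_\phi$.

*Step 1: for an optimal plan from $x_0$, a stopping time $T\le\rho$, and $g\in P(x_0)$, we have $g\in P(X_T)$ almost surely.*

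The affine function $\ell=\phi(g)+D(\cdot,g)-C$ majorizes $U-C$ and touches it at $x_0$. By (4), and by Lemma 2 applied to $(X_{t\vee T})$,
$$\ell(x_0)=\mathbb E[\phi(\gamma(R))-C(Y)]\le\mathbb E[(U-C)(X_T)]\le\mathbb E\,\ell(X_T)=\ell(x_0).$$
So $\ell$ touches $U-C$ at $X_T$ almost surely.

*Step 2: $w(x)\le\phi(g)$ for every $g\in P(x)$.*

If $g=x$, then $\phi(g)=U(x)\ge w(x)$. Otherwise, take $x'$ strictly between $x$ and $g$, and put $g'=\gamma(x')$. The function
$$\phi(g')+D(\cdot,g')-\phi(g)-D(\cdot,g)$$
is affine, nonnegative at $x$, and nonpositive at $x'$. It is therefore nonpositive at $g$. This gives $w(x')\le\phi(g')\le\phi(g)$. Now let $x'\to x$.

*Step 3: $P$ is single-valued.*

Take an equilibrium plan at an arbitrary prior $x_0$. Let $T$ be the entry time of the closed set $\{w\ge\phi(\gamma(x_0))\}$. By (4), $T\le\rho$. For any $g\in P(x_0)$, Steps 1 and 2 give
$$\phi(g)\ge w(X_T)\ge\phi(\gamma(x_0)).$$
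By Lemma 1(ii), $g=\gamma(x_0)$. It follows that $\gamma$ is continuous. By Lemma 1(i), it maps onto $\Delta^\circ$.

*Step 4: $\phi=v$.*

The set $\{x:\phi(\gamma(x))=v(\gamma(x))\}$ is closed. By the proof of Theorem 1, it contains $R$ almost surely. If $T$ is its entry time, Step 1 gives $\gamma(x_0)=\gamma(X_T)$. So $x_0$ belongs to the set. Since $x_0$ is arbitrary and $\gamma$ is onto, $\phi=v$.

Hence $U=V_v$ and $P_v=\{\gamma\}$, which proves (II). By (2), $H$ is convex. Suppose it were affine on a nondegenerate segment. By Lemma 1(i), the midpoint minimizes $H(p)-p\cdot x$ for some $x\in\Delta^\circ$. The whole segment would then do so, contradicting Step 3. This proves (b).

**(III).** The first-order condition reads $x=\nabla H(\nabla C(\pi(x)))$. So $\pi$ is injective and continuously differentiable. Also $C-V_v$, which equals $H^*$ on $\Delta^\circ$, has a continuous positive definite Hessian.

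Let $\beta$ be a continuous Markov perfect rule, and take an equilibrium plan at any $x_0$. By (II), the closed set $\{\beta=\pi\}$ contains $R$. At its entry time $T$, Step 1 gives $\pi(X_T)=\pi(x_0)$, so $X_T=x_0$. Thus $\beta(x_0)=\pi(x_0)$.

It remains to identify the law of $R$ in an equilibrium as in (II). Let $\eta\in C_c^2(\Delta^\circ)$ and put $U_\varepsilon=V_v+\varepsilon\eta$. For small $|\varepsilon|$, Lemma 1 applies to $U_\varepsilon$, with
$$\nabla C(\gamma_\varepsilon(x))=\nabla(C-U_\varepsilon)(x).$$
Lemma 2 gives
$$\mathbb E\big[U_\varepsilon(R)-D(R,\gamma_\varepsilon(R))-D(Y,x_0)\big]\le U_\varepsilon(x_0),$$
with equality at $\varepsilon=0$. The perturbation has compact support, so we may differentiate under the expectation. Writing $b(x)=x-\pi(x)$ and using (1), we obtain
$$\mathbb E[\eta(R)-b(R)\cdot\nabla\eta(R)]=\eta(x_0).\tag{8}$$
By approximation, (8) holds for all $\eta\in C_c^1(\Delta^\circ)$.

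The flow $\Phi_t$ of $b$ exists for all positive times, by the remark after Lemma 3. It exists for all negative times too, because the reversed equation has $\dot x_\omega\ge-x_\omega$ in each coordinate. So for $f\in C_c^1(\Delta^\circ)$, the function $\eta=\int_0^ne^{-t}f\circ\Phi_t\,dt$ lies in $C_c^1(\Delta^\circ)$. It satisfies
$$\eta-b\cdot\nabla\eta=f-e^{-n}f\circ\Phi_n.$$
Substituting in (8) and letting $n\to\infty$ gives $\mathbb Ef(R)=\int_0^\infty e^{-t}f(x_t)\,dt$. Together with $Y=\pi(R)$, this proves (III). ∎

### A.2 Proof of Corollary 1

(i) After rescaling $p$, condition (b) says that $kC_1^*+v\circ\nabla C_1^*$ is strictly convex. This property is preserved when $k$ increases. If it held for all $k>0$, then $v\circ\nabla C_1^*$ would be convex and bounded on $\mathbb R^d$, hence constant.

(ii) Let $g=\nabla L^*(p)$, $A=\nabla^2L(g)$, and $b=A^{-1}\nabla v(g)$. The second derivative of $kL^*+v\circ\nabla L^*$ in the direction $Aa$ is
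$$k\,a^\top Aa+a^\top\nabla^2v(g)\,a-\nabla^3L(g)[a,a,b].$$
We have $L(x)=\sum_\omega l(x_\omega)$ with $l(s)=(|\Omega|s-1)\log s$. This function satisfies $l''\ge1$ and $|l'''|\le2(l'')^{3/2}$. Hence $A\succeq I$ and
$$|\nabla^3L(g)[a,a,b]|\le2(a^\top Aa)(b^\top Ab)^{1/2}\le2|\nabla v(g)|\,a^\top Aa.$$
It follows that $k^*\le\max_\Delta(2|\nabla v|+\|\nabla^2v\|)$. For $k>k'>k^*$, the Hessian is at least $(k-k')\nabla^2L^*$, which is positive definite.

(iii) Both weak statements follow from the formula for $V_v$. If $\nabla v(x_0)\ne0$, then $g=x_0$ is not a minimizer in that formula, which makes both strict. ∎

### A.3 Proof of Proposition 1

We first find a relatively closed $G\subset\Delta^\circ$ such that

1. $v(g')\le v(g)+D(g',g)$ for all $g,g'\in G$;
2. for each $x\in\Delta^\circ$, some $g\in G$ has $v(g)\ge v(x)+D(g,x)$.

Take the first $n$ points of a dense sequence and inspect them in decreasing order of $v$. Keep a point $x$ unless some point $g$ already kept has $v(g)\ge v(x)+D(g,x)$. The resulting set $G_n$ has property 1, and it has property 2 at those $n$ points. Let $G$ be a subsequential Kuratowski limit of the $G_n$. Property 1 passes to the limit. By coercivity, the witnesses in property 2 stay in a compact set, locally uniformly in $x$. So property 2 holds on the dense sequence, and then everywhere.

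Let $m=\min_\Delta v$. Set $\beta(x)=x$ if $x\in G$ or $v(x)=m$. Otherwise let $\beta(x)$ be a fixed minimizer of $v$. Then $w=v$ on $G$ and $w=m$ elsewhere.

Given a plan, let $T$ be the entry time of $G$, or $1$ if there is none. Property 1 says that $g\in P_{v|G}(g)$ for each $g\in G$. Conditional on $X_T\in G$, apply Lemma 2 to $(X_{t\vee T})$, replacing any report outside $G$ by $X_T$. On the complementary event, $Y=X_T$ and $w(R)=w(X_T)=m$. Therefore
$$\mathbb E[w(R)-C(Y)]\le\mathbb E[(w-C)(X_T)].$$
So every plan is weakly dominated by a single disclosed experiment. An optimal such experiment exists, because $w-C$ is upper semicontinuous and tends to $-\infty$ at the boundary.

A supporting hyperplane to the concave envelope of $w-C$ at $x_0$ gives $\zeta$ and $\bar g$ such that $w\le\zeta+D(\cdot,\bar g)$, with equality at $Y$ almost surely. Suppose equality holds at $y\notin G$. Since $\zeta\ge w(\bar g)\ge m=w(y)$, we must have $\bar g=y$ and $\zeta=m$. Property 2 then gives $g\in G$ with
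$$v(y)+D(g,y)\le v(g)\le m+D(g,y).$$
So $v(y)=m$. Thus $\beta(Y)=Y$ almost surely, and Bayes' rule holds. ∎

### A.4 Proof of Theorem 3

Let $F$ have mean $x_0$ and finite cost, and let $F^{-1}$ be its right-continuous quantile function. Define
$$g_t=F^{-1}(1-e^{-t}),\qquad x_t=\int_t^\infty e^{t-s}g_s\,ds,\qquad h_t=\int_t^\infty e^{t-s}(v-C)(g_s)\,ds.$$
Apart from the immaterial possibility that $g_0=0$, this is a ladder. Both of its paths are nondecreasing, $g_t\le x_t$, and $g_\theta$ has law $F$.

We use two classical results. The supremum of a martingale with terminal law $F$ is stochastically dominated by $x_\theta$ (Blackwell and Dubins 1963). Brownian motion started at $x_0$ has a uniformly integrable stopping with terminal law $F$ whose maximum has the law of $x_\theta$ (Azéma and Yor 1979).

Let $\ell_g=v(g)+D(\cdot,g)-C$, an affine function with slope $-C'(g)$. Let $N(g)$ denote the left side of (7). Its integrand vanishes at $y=g$. Hence $N$ is continuous on $(0,1)$, and whenever $g_t>0$,
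$$N(g_t)=e^{-t}\big[h_t-\ell_{g_t}(x_t)\big].\tag{9}$$

*Necessity.* Let $F$ be the outcome of a monotone equilibrium. It has mean $x_0$ and finite cost. Since $w$ is nondecreasing, the Blackwell–Dubins bound shows that the ladder's plan is also optimal. By (4), and because $\phi=v$ on $G$,
$$g_t\in P_\phi(x_t)\quad\text{and}\quad w(x_t)=v(g_t)\quad\text{for almost every }t.\tag{10}$$
Lemma 3 gives $h_t=\ell_{g_t}(x_t)$ for almost every $t$. By (9) and continuity, $N=0$ on $G$.

*Sufficiency.* Assume (7). By coercivity, $N(g)\to-\infty$ as $g\to0$. So $g_0=\min G>0$. By (9), $h_t=\ell_{g_t}(x_t)$ for all $t$. Thus, almost everywhere,
$$\dot h_t=\ell_{g_t}(x_t)-\ell_{g_t}(g_t)=-C'(g_t)\dot x_t.$$
For all $s$ and $t$, it follows that
$$\ell_{g_s}(x_t)-\ell_{g_t}(x_t)=\int_s^t\big[C'(g_r)-C'(g_s)\big]\dot x_r\,dr\ge0.$$
The points $g_s$ are dense in $G$, so
$$g_t\in P_{v|G}(x_t)\quad\text{for all }t.\tag{11}$$

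Let $\beta=\max P_{v|G}$. It is nondecreasing, because the slope of $\ell_g$ strictly decreases in $g$. By Lemma 3, the ladder earns at least $V_{v|G}(x_0)$ against $\beta$. By Lemma 2, no plan earns more, and any plan earning this much has $Y=\beta(R)$. So we have an equilibrium. Sender's payoff depends only on the outcome, and (11) at $t=0$ gives the stated formula.

*Wald's model.* The Wald posterior is a time change of Brownian motion run until it leaves $(0,1)$. By the Azéma–Yor theorem, any terminal law of finite cost can therefore be obtained by sampling, at that cost and with the stochastically largest maximum. Against a nondecreasing rule, the restriction to sampling loses nothing. So every monotone equilibrium of Wald's model is an equilibrium with unrestricted plans. Conversely, the Azéma–Yor plan for a monotone equilibrium outcome is optimal. By (4), it has $v(\beta(R))=\phi(Y)=v(Y)$, and hence $\beta(R)=Y$. ∎

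### A.5 Proof of Theorem 4

By the last paragraph of A.4, it suffices to consider unrestricted plans. As $g\to0$ with $x$ fixed,
$$L(g)=O(\log(1/g)),\qquad D(x,g)=k\big[x/g+O(\log(1/g))\big].\tag{12}$$

**(I)** Let $\beta=\max P_v$. This rule is nondecreasing and upper semicontinuous. By (6), it is injective and satisfies $\beta(x)<x$. So $x-\beta(x)$ is locally bounded away from zero, and the equation
$$t=\int_{x_0}^{x_t}\frac{ds}{s-\beta(s)}$$
defines a solution of $\dot x=x-\beta(x)$. By the remark after Lemma 3, the solution exists for all time. Lemmas 2 and 3 show that it yields an equilibrium. It is informative, since $Y=\beta(x_\theta)$ is not constant.

Now take any informative equilibrium with a strictly increasing rule, and use the notation of A.4. Since $x_0>g_0$, the path $x_t$ strictly increases near $t=0$. By (10), $g_t=\beta(x_t)$ for almost every $t$. Hence $g_t>g_0$ for $t>0$, while $g_t\downarrow g_0$ as $t\downarrow0$.

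By (11), the function $\ell_{g_t}-\ell_{g_0}$ vanishes at some $\xi_t\in[x_0,x_t]$. Rolle's theorem gives $y_t\in(g_0,g_t)$ with $v'(y_t)=C''(y_t)(\xi_t-y_t)$. Letting $t\to0$ yields
$$v'(g_0)\,g_0^2(1-g_0)^2=k(x_0-g_0).$$
Since $g_0<x_0$, it follows that $g_0\sim\sqrt{kx_0/v'(0)}$ as $k\to0$. Substituting in $v(g_0)+D(x_0,g_0)$ and using (12) gives the payoff formula.

Fix $\delta>0$, and suppose that $G$ contains a point $g\in[\delta,1-\delta]$ along a sequence $k\to0$. Condition (7) gives
$$\mathbb E\big[(v-C)(Y)\mathbf 1_{\{Y\ge g\}}\big]=v(g)\Pr(Y\ge g)+O(k).$$
On $\{Y<g\}$ we have $C(Y)\le k\max\{L(g_0),L(g)\}=o(1)$. Sender's payoff is therefore $\mathbb E\,v(\min\{Y,g\})+o(1)$. This stays bounded away from $v(0)$, because $\mathbb EY=x_0$, which contradicts the payoff formula.

So the outcome converges to full information. The expected cost equals $\mathbb E\,v(Y)$ minus the payoff, and hence tends to $x_0(v(1)-v(0))$.

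**(II)** Normalize $v(0)=0$ and fix $0<\delta<\min\{x_0,1/2\}$. In any monotone equilibrium, let $t$ be the first time with $g_t\ge\delta$. Since $C\ge0$ and $\delta\le g_t\le x_t$, Sender's payoff satisfies
$$C(x_0)+\int_0^te^{-s}(v-C)(g_s)\,ds+e^{-t}\ell_{g_t}(x_t)\le kL(x_0)+v(\delta)+e^{-t}v(x_t)+k|L'(\delta)|.$$
Moreover, $e^{-t}x_t\le x_0\le x_t$. Letting $k\to0$ and then $\delta\to0$ proves the upper bound.

Conversely, fix $y\in(x_0,1)$. A distribution with support $\{g,y\}$, where $g<x_0$, satisfies (7) exactly when
$$v(y)-v(g)=D(y,g).$$
For fixed $g$, the left side is larger when $k$ is small. For fixed $k$, the right side diverges as $g\to0$. So there are solutions $g(k)\to0$. By (12), $k/g(k)$ is bounded, and so $kL(g(k))\to0$.

Theorem 3 supplies an equilibrium with a two-valued rule for the distribution on $\{g(k),y\}$ with mean $x_0$. Its cost vanishes and its payoff tends to $x_0v(y)/y$. Taking the supremum over $y$ completes the proof. ∎
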